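# Synthetic Data Is a Universal Language for Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several federated learning methods send synthetic examples in place of gradients and let the shared model interpret them. We ask how much is lost by restricting messages to this form, and prove that the loss is at most polynomial for every model and every bounded loss. Suppose that some randomized interactive protocol trains the model to accuracy $\varepsilon$ with $R$ bits, using $N$ clients and $b$-bit examples. Then one fixed algorithm, whose clients deterministically send synthetic datasets, reaches accuracy $\tilde O(\varepsilon)$ with $\mathrm{poly}(R,N,b,\log(1/\varepsilon))$ bits. No convexity, smoothness, label symmetry or bound on the model size is needed. The proof introduces the *distillation number* of a model, which together with the length of the output characterizes its communication complexity up to polynomial factors. An $R$-bit protocol forces this number to be $\tilde O(R(R+b))$, and the quadratic dependence on $R$ is optimal.

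**Index Terms:** Federated Learning, Synthetic Data, Dataset Distillation, Communication Complexity.

## I. Introduction

In federated learning (FL), clients train a common model without pooling their data, and communication is often the scarce resource. Most compressors treat an update as an arbitrary vector. E-3SFC, proposed by Zhou *et al.* [1], uses the fact that all participants know the model and the loss. Its clients send a few synthetic examples with a scale, and the receiver decodes them by backpropagation.

The analysis in [1] assumes a bound on the compression error, so it does not say how many examples are needed. It also leaves open whether synthetic data is the right kind of message. A protocol designed for one model may use sketches, hashing, shared randomness and many rounds, and may never compute a gradient. Conceivably, such a protocol could be exponentially cheaper than any exchange of examples.

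We show that this cannot happen. Our contributions are the following.

1. **Cheap training implies small synthetic datasets.** An $R$-bit protocol implies that any dataset can be replaced by $\tilde O(R(R+b))$ weighted examples, almost without lowering the optimal loss of a given federation (Theorem 1). The quadratic dependence is optimal (Theorem 4).
2. **Small synthetic datasets imply cheap training.** We give an algorithm whose messages are lower bounds on local losses, written with synthetic examples. Its cost is polynomial in the distillation number (Theorem 2).
3. **Universality.** This single algorithm therefore matches every protocol, on every model and bounded loss, up to polynomial overhead (Theorem 3). In particular, randomized messages give at most a polynomial advantage in federated training.

Section II reviews earlier work and Section III fixes the setting. Section IV describes the algorithm, Section V states the guarantees, and Section VI concludes. Proofs are in the Appendix.

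## II. Related Work

**Synthetic data:** Dataset distillation was introduced in [2] and used for FL communication in [1], [3], [4]. These works compare with particular compressors experimentally.

**Coresets:** Discrepancy theory gives subsets that approximate all losses in a class uniformly [5], including in distributed settings [6]. Thinning gives related guarantees for kernels [7]. Uniform approximation is a stronger requirement than training. Our proof uses repeated random reweighting, as in [8].

**Distributed learning:** The closest work is by Kane, Livni, Moran and Yehudayoff [9]. For *realizable* binary classification, they characterize efficient deterministic proper learning by the VC dimension and a Helly-type number. For agnostic classification they prove a lower bound $\tilde\Omega(1/\varepsilon)$ for one class and an upper bound $\tilde O_d(\varepsilon^{-2+2/(d+1)})$ for VC dimension $d$. Our elimination step adapts an argument of Aho, Ullman and Yannakakis [10], and our decoding step is inspired by the use of Helly numbers in [9].

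**Protocols and norms:** Andoni, Krauthgamer and Razenshteyn [11] derive geometric structure from sketches. We use a Hellinger inequality from [12], a Fisher information bound of the kind in [13], and Pisier's inequality [14]. Our smoothing step is an elliptic analogue of the martingale argument for Markov type in [15].

Our results allow arbitrary data, arbitrary bounded losses and randomized competitors. We know of no earlier characterization or simulation theorem in this generality.

## III. Problem Formulation

There are $N\ge2$ clients, a set $W$ of model weights, a finite set $Z$ of examples, and a loss $\ell:W\times Z\to[0,1]$. For a nonnegative measure $D$ on $Z$, put
$$F(D,w)=\sum_zD(z)\ell(w,z),\qquad F^*(D)=\inf_{w\in W}F(D,w).$$
The function $F^*$ is concave, and deleting mass $a$ lowers it by at most $a$.

A *dataset* is a measure of mass one. Client $j$ holds a dataset $D_j$, and $\bar D=\frac1N\sum_jD_j$. We call $w$ *$\varepsilon$-optimal* for $D$ if $F(D,w)\le F^*(D)+\varepsilon$.

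In an *$R$-bit protocol*, the clients write at most $R$ bits in total on a public board, with shared random coins and unlimited interaction. The output is a function of the board and the coins. This includes all server–client protocols, with downloads free of charge.

A set $W_0\subseteq W$ is *$\delta$-sufficient* if it contains a $\delta$-optimal model for every dataset. Let $k(\delta)$ be the least integer $k\ge1$ for which such a set has size at most $2^k$.

Now consider datasets $\rho_1,\dots,\rho_n$ with weights $\lambda_i\ge0$, where $\sum_i\lambda_i\le1$. In the basic case each $\rho_i$ is one example. A *context* consists of a set $I\subseteq[n]$ and a nonnegative measure $\kappa$ of mass at most one, representing other participants' data. Its value is
$$V(\lambda)=F^*\Big(\kappa+\sum_{i\in I}\lambda_i\rho_i\Big).$$

**Definition 1 (Distillation Number).** The number $s(\delta)$ is the least integer $s\ge1$ with the following property. For every weighted collection and every list of $q\ge1$ contexts, there is a random vector $\lambda'\ge0$, with finitely many outcomes, such that:

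- $\mathbb E\lambda'\le\lambda$ coordinatewise;
- every outcome has total weight at most one and at most $qs$ nonzero entries;
- every outcome satisfies $V(\lambda')\ge V(\lambda)-\delta$ in all $q$ contexts.

Thus no model's loss increases on average, and the distilled data cannot be fitted much better than the original data.

This extends gradient matching to non-convex models. Suppose the losses are convex and differentiable on a compact convex subset of $\mathbb R^d$. Preserving the total weight, and the value and gradient at each context's minimizer, imposes $q(d+1)+1$ linear equations. Writing $\lambda$ as an average of vertices of the resulting polytope gives $s(0)\le d+2$.

## IV. Methodology

The algorithm takes an accuracy $\delta\in(0,1/2]$ and a budget $B$. It works on a smallest $\delta$-sufficient set $W_0$, which depends only on the model and the loss.

### A. Synthetic Cuts

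A *cut* is a function
$$\varphi(w)=\frac1T\sum_{l=1}^T\min\Big\{F(S_l,w),\ c_1-\min_{l'\le T}F(S'_{l'},w)\Big\}-c_2,\tag{1}$$
where $S_l,S'_l$ are nonnegative measures on $Z$ and $c_1,c_2$ are scalars. It is a clipped average of synthetic losses, with a second group of synthetic sets determining the clipping level. The examples need not belong to the sender.

A *$B$-cut* has $T\le B$ and uses at most $B$ examples in total. Its weights and scalars are multiples of $\delta/(10B)$ of magnitude at most $B/\delta$. A cut is *valid* for $D$ if $\varphi\le F(D,\cdot)$ on $W_0$.

### B. Elimination

For a target $t$, a *candidate* is a pair $(w,u)$ with
$$w\in W_0,\qquad u\in\{0,\delta,\dots,\lceil1/\delta\rceil\delta\}^N,\qquad \tfrac1N\textstyle\sum_ju_j\le t.$$
It represents the claim that $F(D_j,w)\le u_j$ for all $j$. A cut from client $j$ *refutes* it if $\varphi(w)>u_j$.

Given a list of candidates, client $j$ is *silent* if none of its valid $B$-cuts refutes at least a $1/B$ fraction of the list.

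### C. Decoding

If all clients are silent on a nonempty list, the run *stalls*. Let $\mathcal A_j$ be the set of all datasets with which client $j$ would be silent on this list. The server knows these sets. It chooses a distribution $P$ on $W_0$ minimizing
$$\sup_{D'_1\in\mathcal A_1,\dots,D'_N\in\mathcal A_N}\ \mathbb E_{w\sim P}F(\bar D',w).\tag{2}$$

### D. Algorithm and Complexity Analysis

> **Algorithm 1: Training with Synthetic Cuts**
>
> *Run with target $t$:*
> 1. Start with the list of all candidates.
> 2. While the list is nonempty and some client is not silent, the first such client sends a valid $B$-cut refuting at least a $1/B$ fraction. The server relays it, and everyone deletes the refuted candidates.
>
> *Server:*
> 1. Bisect over multiples of $\delta$ to find $t$ such that the run at $t-\delta$ empties its list and the run at $t$ stalls.
> 2. Solve (2) for the stalled run and output $w\sim P$.

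If some $w\in W_0$ has $F(\bar D,w)\le t-\delta$, rounding its local losses upward gives a candidate that is never refuted. Hence
$$\text{the run at $t$ empties its list}\ \Longrightarrow\ \min_{w\in W_0}F(\bar D,w)>t-\delta.\tag{3}$$
Runs with $t\ge1+\delta$ therefore stall, while runs with $t<0$ start empty. So bisection succeeds in $O(\log(1/\delta))$ runs.

Each run has $O(B(k(\delta)+N\log(1/\delta)))$ rounds. With $b$-bit examples, a round uses $N+O(B(b+\log(B/\delta)))$ bits.

## V. Theoretical Analysis

| Notation | Meaning |
|---|---|
| $b$ | Bits per example |
| $k(\delta)$, $s(\delta)$ | Output length and distillation number |
| $\lvert x\rvert$ | Euclidean norm |
| $g_E$ | Standard Gaussian vector on a subspace $E$ |
| $C$ | Absolute constant, which may change between uses |
| $\tilde O$ | Bound up to polylogarithmic factors |

**Assumption 1 (Bounded Loss and Finite Precision).** The loss takes values in $[0,1]$, and $|Z|\le2^b$.

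**Assumption 2 (A Competing Protocol).** For some $R\ge1$ and $0<\varepsilon\le1/10$, an $R$-bit protocol outputs an $\varepsilon$-optimal model for $\bar D$ with probability at least $2/3$, on every input.

Assumption 1 is in force throughout. After rescaling, it covers cross-entropy and squared loss for any network with bounded outputs and labels. The analysis rests on three lemmas.

**Lemma 1 (Few Outputs).** Under Assumption 2, $k(2\varepsilon)\le R+b+\log_2\log_2(1/\varepsilon)+C$.

**Lemma 2 (Small Gaussian Width).** Let $\|x\|=\max_{v\in\mathcal V}|\langle v,x\rangle|$ on $\mathbb R^m$, where $|\mathcal V|\le2^k$, $k\ge1$, and $\|x\|\le|x|/\varepsilon$ with $\varepsilon\le1/10$. Put $\Lambda_0=\ln(m/\varepsilon)$ and let $E_0$ be a subspace. Suppose that two parties holding $X_1,X_2\in E_0\cap[-\frac13,\frac13]^m$ can distinguish
$$\|X_1+X_2\|\le\tfrac12\quad\text{from}\quad\|X_1+X_2\|\ge1$$
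with $r\ge1$ bits and error probability at most $0.01$. Then some subspace $E$ of codimension $O(rk\Lambda_0^3)$ in $E_0$ satisfies $\mathbb E\|g_E\|=O(\Lambda_0^{3/2})$.

**Lemma 3 (Splitting a Lower Bound).** Let $\mu_1,\dots,\mu_M$ be nonnegative measures of total mass at most one, with $F^*(\sum_i\mu_i)\ge t$. Let $|W_0|\le2^k$ and $0<\delta\le1/2$. There are $O(\log^2(M/\delta))$ tuples of cuts $(\varphi_1,\dots,\varphi_M)$ such that:

- each $\varphi_i$ is valid for $\mu_i$;
- for every $w\in W_0$, some tuple has $\sum_i\varphi_i(w)\ge t-4\delta$.

In each cut, $T$ and the number of examples are $O(s(\delta)M^9(k+\log(M/\delta))^2)$, and all weights and scalars are $O(M)$.

**Theorem 1 (Protocols Give Distillation).** Under Assumption 2, put $k=k(2\varepsilon)$ and $\Lambda=\ln(k/\varepsilon)$. Then
$$s(C\varepsilon\Lambda^6)\le CRk\Lambda^4=\tilde O\big(R(R+b)\big).$$

**Corollary 1.** Suppose that examples are pairs $(x,y)$ with $c\ge2$ labels, and that $\sum_y\ell(w,(x,y))$ does not depend on $w$, as for classification error. Under Assumption 2, one round with $\tilde O(Rk)$ weighted examples per client gives expected excess loss $\tilde O(c\varepsilon)$.

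**Theorem 2 (Distillation Gives a Protocol).** Put $s=s(\delta)$ and $k=k(\delta)$. If $B\ge CN^9s^{10}(k+\ln(Ns/\delta))^2$, then on every input Algorithm 1 satisfies
$$\mathbb E_{w\sim P}F(\bar D,w)\le F^*(\bar D)+12\delta.$$

**Theorem 3 (Universality).** Under Assumption 2, Algorithm 1 with suitable $\delta$ and $B$ uses $\mathrm{poly}(R,N,b,\log(1/\varepsilon))$ bits and has expected excess loss
$$O\Big(\varepsilon\log^6\frac{R+b}{\varepsilon}\Big).$$
All its messages are deterministic. Randomness is used only to draw the output from $P$.

**Theorem 4 (The Square Is Necessary).** Fix $a>0$. For every sufficiently large $h$, there is a model with $b=O(\log h)$ that two clients can train to accuracy $1/(h\ln^ah)$ with $\tilde O(h)$ bits, while $s(1/(16h))>h^2/2$.

**Discussion:** Lemma 1 and Theorems 1 and 2 make $s+k$ polynomially equivalent to the communication complexity of training, up to factors polynomial in $N$, $b$ and $\log(1/\varepsilon)$ and a polylogarithmic change of accuracy. Random subsampling gives a bound of $O(k/\varepsilon^2)$ examples. Theorem 3 replaces this polynomial dependence on $1/\varepsilon$ by a polylogarithmic one whenever any protocol does.

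These results concern communication only. Algorithm 1 is not computationally efficient, its polynomial has large degree, and it gives no privacy guarantee. They do not show that the particular compressor of [1] is optimal.

**Insight:** A short transcript can be sensitive to only a few directions of change in the data weights. Those directions vary with the input, which is the main difficulty. Lemma 2 nevertheless finds one large subspace in which typical reweightings barely lower the optimum. Repeating such reweightings removes almost all examples.

## VI. Conclusion

Synthetic data can replace arbitrary communication in federated training at polynomial cost, for every model and bounded loss. The underlying reason is that cheap protocols force datasets to be distillable, with an optimal quadratic bound. The best exponent in Theorem 3 remains open, as does efficient computation of cuts for particular architectures.

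## Appendix

### Proof of Lemma 1

We use Newman's sampling argument [16]. Take an $\varepsilon/2$-net of the datasets in $\ell_1$, of size at most $(6/\varepsilon)^{2^b}$. For each net point, give that dataset to all clients.

By a union bound, there are $O(2^b\log(1/\varepsilon))$ settings of the coins such that every net point is solved by one of them. Each setting has at most $2^R$ outputs. Together these outputs form a $2\varepsilon$-sufficient set. ∎

### Proof of Lemma 2

We use two facts. First, for centered Gaussian vectors, $\mathbb E\|\cdot\|$ is monotone in the covariance, by Jensen's inequality. Second, *Pisier's inequality* [14, Ch. 2] states that if $x$ is standard Gaussian and $Y(x)$ takes values in a normed space of dimension at most $m$, then $A=\mathbb E[Yx^\top]$ satisfies
$$(\mathbb E\|Ax\|^2)^{1/2}\le C\ln(m+1)\,(\mathbb E\|Y\|^2)^{1/2}.\tag{4}$$
It extends to seminorms by passing to the quotient.

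Choose $a=O(\sqrt{\Lambda_0})$ so that $\Pr(\|\sqrt2g_E\|_\infty\ge a)\le0.005$ for every subspace $E$. Let $L$ be a sufficiently large constant times $\Lambda_0$.

**Claim.** If $E\subseteq E_0$ has width $\omega=\mathbb E\|g_E\|>La$, then a subspace of codimension $O(rkL^2)$ in $E$ has width at most $\omega/2$.

The width of $E_0$ is at most $\sqrt m/\varepsilon$, so $O(\Lambda_0)$ applications of the claim prove the lemma.

*Step 1: Distant offsets give distant transcripts.* Put
$$\eta=\frac1{400\omega},\qquad\tau=L\eta,\qquad K=E\cap[-a,a]^m.$$
For $\theta,\theta'\in K$, run the protocol on
$$X_1=\tau\theta+\eta g_1,\qquad X_2=-\tau\theta'+\eta g_2,$$
where $g_1,g_2$ are independent copies of $g_E$. A party whose input leaves the cube uses $0$ instead. Let $Q(\theta,\theta')$ be the joint law of the coins and the transcript.

Both inputs lie in the cube with probability at least $0.99$. By Markov's inequality, $\|\eta(g_1+g_2)\|\le1/2$ with probability at least $0.99$.

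Suppose that $\tau\|\theta-\theta'\|\ge2$. Under $Q(\theta,\theta)$ and $Q(\theta',\theta')$ the protocol answers "small" with probability at least $0.97$. Under $Q(\theta,\theta')$ and $Q(\theta',\theta)$ it answers "large" with probability at least $0.97$. So the affinity $\mathrm{Aff}(Q,Q')=\int\sqrt{QQ'}$ between a law of the first kind and one of the second is at most $\sqrt{1-0.94^2}<1/2$.

For fixed coins, the probability of a transcript factors as $p_1(\theta)p_2(\theta')$. Applying the arithmetic–geometric mean inequality to $p_2$, as in [12], gives
$$\mathrm{Aff}\big(Q(\theta,\theta),Q(\theta',\theta')\big)\le\tfrac12\mathrm{Aff}\big(Q(\theta,\theta),Q(\theta',\theta)\big)+\tfrac12\mathrm{Aff}\big(Q(\theta,\theta'),Q(\theta',\theta')\big)<\tfrac12.$$
Writing $Q_\theta=Q(\theta,\theta)$, we conclude that
$$\big\|\sqrt{Q_\theta}-\sqrt{Q_{\theta'}}\big\|_{L^2}\le1\ \Longrightarrow\ \tau\|\theta-\theta'\|<2.\tag{5}$$

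*Step 2: The Fisher metric has small trace.* Let $\Pi$ denote the coins and the transcript. The score of the family $Q_\theta$ is $L\,\mathbb E[g_1-g_2\mid\Pi]$. For a standard Gaussian $g$ independent of the coins,
$$\mathbb E\big|\mathbb E[g\mid\Pi]\big|^2\le2I(g;\Pi)\le2r,$$
because a law with mean $z$ has relative entropy at least $|z|^2/2$ with respect to the standard Gaussian. So the Fisher matrix has trace at most $4L^2r$.

This matrix is continuous in $\theta$. Indeed, for fixed coins each transcript probability is either identically zero or smooth and positive. The trace bound also holds for fixed coins, so dominated convergence applies.

Define $\pi:E\to K$ by $\pi(x)=\mathbb E\,\mathrm{Proj}_K(x+g_E)$. This map is smooth, odd and 1-Lipschitz. Let $J(x)$ be the Fisher matrix of $x\mapsto Q_{\pi(x)}$, and put
$$G(x)=kJ(x)+\mathrm{Id}/m,\qquad\text{so that}\qquad\operatorname{tr}G(x)\le\Delta:=4kL^2r+1.$$
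Let $d_G$ be the path metric of $G$.

A path of $G$-length $z$ splits into at most $1+z/\sqrt k$ pieces of $J$-length at most one. Along each piece, $\sqrt{Q_{\pi(x)}}$ moves by at most $1/2$ in $L^2$. By (5), the functions $u_v(x)=\tau\langle v,\pi(x)\rangle$, for $v\in\mathcal V$, satisfy
$$|u_v(x)-u_v(y)|\le2+2d_G(x,y)/\sqrt k.$$
Set $\psi_v(x)=\inf_y\{u_v(y)+2d_G(x,y)/\sqrt k\}$. This function is bounded and $(2/\sqrt k)$-Lipschitz for $d_G$. Since $G$ is bounded and continuous,
$$0\le u_v-\psi_v\le2,\qquad\nabla\psi_v^\top G^{-1}\nabla\psi_v\le4/k\quad\text{a.e.}\tag{6}$$

*Step 3: Smoothing in this metric.* From now on $x$ is standard Gaussian on $E$, written in orthonormal coordinates. The matrices $G$ and $G^{-1}$ are bounded. By the Lax–Milgram theorem, each $u\in L^2$ has a unique $\mathcal Ru$ in the Gaussian Sobolev space $H^1$ such that
$$\mathbb E[(\mathcal Ru)f]+\mathbb E[\nabla(\mathcal Ru)^\top G^{-1}\nabla f]=\mathbb E[uf]\qquad\text{for all }f\in H^1.\tag{7}$$
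The operator $\mathcal R$ is linear and self-adjoint. It preserves constant upper and lower bounds, as one sees by testing with $(\mathcal Ru-c)_+$.

Put $\zeta_v=\psi_v-\mathcal R\psi_v$, a bounded function in $H^1$. For $\beta>0$, take $u=\psi_v$ and $f=e^{\beta\zeta_v}$ in (7). The inequality $\langle y-z,z\rangle\le|y|^2/4$ and (6) give
$$\mathbb E[\zeta_ve^{\beta\zeta_v}]=\beta\,\mathbb E\big[e^{\beta\zeta_v}(\nabla\psi_v-\nabla\zeta_v)^\top G^{-1}\nabla\zeta_v\big]\le\frac\beta k\,\mathbb Ee^{\beta\zeta_v}.$$
Integrating in $\beta$ yields $\mathbb Ee^{\beta\zeta_v}\le e^{\beta^2/(2k)}$, and the same holds for $-\zeta_v$. Hence
$$\Pr\big(\max_v|\zeta_v|>z\big)\le2^{k+1}e^{-kz^2/2}.$$

Let $Y=\pi-\mathcal R\pi$, with $\mathcal R$ applied to each coordinate. Then
$$\tau\langle v,Y\rangle=\zeta_v+(\mathrm{Id}-\mathcal R)(u_v-\psi_v),$$
and the last term has absolute value at most $2$. Therefore
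$$(\mathbb E\|Y\|^2)^{1/2}\le C/\tau.\tag{8}$$

*Step 4: The linear part of $Y$ is large.* By self-adjointness, $A=\mathbb E[Yx^\top]$ equals $A_0-A_1$, where
$$A_0=\mathbb E[\pi x^\top],\qquad A_1=\mathbb E[\pi(\mathcal Rx)^\top].$$
Gaussian integration by parts shows that $A_0$ is the expected derivative of $\mathrm{Proj}_K$ at $\sqrt2g_E$. That derivative is almost everywhere an orthogonal projection, and is the identity inside $K$. Thus $A_0\succeq0.99\,\mathrm{Id}$.

To bound $A_1$, take $u=x_j$ and $f=\mathcal Rx_j$ in (7):
$$\mathbb Ef^2+\mathbb E[\nabla f^\top G^{-1}\nabla f]=\mathbb E[\partial_jf]\le\tfrac14\mathbb EG_{jj}+\mathbb E[\nabla f^\top G^{-1}\nabla f].$$
So $\mathbb E(\mathcal Rx_j)^2\le\mathbb EG_{jj}/4$. The Gaussian Poincaré inequality gives $\mathbb E[\pi\pi^\top]\preceq\mathrm{Id}$. Hence the $j$th column of $A_1$ has squared length at most $\mathbb EG_{jj}/4$, and $\|A_1\|_{\mathrm{HS}}^2\le\Delta/4$.

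At most $2\Delta$ singular values of $A_1$ exceed $0.4$. So all but at most $2\Delta$ singular values of $A$ are at least $1/2$. Let $E'$ be the span of the corresponding left singular vectors. Then $4AA^\top$ dominates the projection onto $E'$. By (4) and (8),
$$\mathbb E\|g_{E'}\|\le2\,\mathbb E\|Ax\|\le C\Lambda_0/\tau=400C\Lambda_0\,\omega/L\le\omega/2.$$
This proves the claim. ∎

### Proof of Lemma 3

Put $t_0=t-2\delta$. We may assume $t_0\ge0$, since otherwise zero cuts suffice. View the pairs $(i,z)$ as a weighted collection of single examples, with weights $\mu_i(z)$. A distillation of this collection is a random tuple of measures $(\nu_1,\dots,\nu_M)$ with $\mathbb E\nu_i\le\mu_i$.

*Construction.* Let $\theta=1/(8M^2)$, and let $\mathcal C$ consist of the numbers $2^j\delta\le2(M+1)$ with $j\ge0$. Put $T=\lceil\theta^{-2}(k+\ln(M|\mathcal C|))\rceil$.

In stage $r=0,\dots,\lceil\log_2(1/\delta)\rceil$ we construct $T$ tuples $(\nu_i^{r,l})_i$, indexed by $l\le T$. Write $x_i^{r,l}=F(\nu_i^{r,l},\cdot)$, and define the floors
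$$\alpha_i^0=0,\qquad\alpha_i^{r+1}=t_0-\min_l\sum_{j\ne i}x_j^{r,l}.$$
In stage $r$, apply Definition 1 to the original collection with these contexts:

1. All $M$ parts are distilled, and $\kappa=0$.
2. For each $i$, all parts except $i$ are distilled, and $\kappa=\mu_i$.
3. If $r\ge1$, for each $i$ and $l$, the set $I$ contains only part $i$, and $\kappa=\sum_{j\ne i}\nu_j^{r-1,l}$.

Contexts of the first two types have original value at least $t$. Those of the third type have original value at least $t-\delta$, by the type 2 guarantee of the previous stage. So every outcome satisfies, on all of $W$,
$$\sum_iF(\nu_i,\cdot)\ge t_0,\qquad F(\nu_i,\cdot)\ge\alpha_i^r.$$

Draw $T$ independent outcomes. For $c\in\mathcal C$, define
$$\varphi_i^{r,c}=\frac1T\sum_l\min\{x_i^{r,l},\ \alpha_i^r+c\}-\theta c.$$
This has the form (1). At each $w$, the summands lie in an interval of length $c$ and have mean at most $F(\mu_i,w)$. By Hoeffding's inequality, validity fails at $w$ with probability at most $e^{-2T\theta^2}$. A union bound over $w$, $i$ and $c$ lets us fix draws for which all these cuts are valid.

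There are $O(MT)$ contexts, so each cut uses $O(s(\delta)MT^2)$ examples, as claimed.

*Some tuple succeeds.* Fix $w\in W_0$ and evaluate all functions there. Put
$$d_r=t_0-\sum_i\alpha_i^r,\qquad y_r=\min_l\sum_ix_i^{r,l}-t_0\ge0.$$
Using an index $l$ that attains this minimum in every floor gives
$$d_{r+1}\le(M-1)y_r.\tag{9}$$
The number $S=d_r+y_r=\min_l\sum_i(x_i^{r,l}-\alpha_i^r)$ lies in $[0,M+1]$. Choose $c\in\mathcal C$ with $S\le c\le2S+\delta$. The terms $x_i^{r,l}-\alpha_i^r$ are nonnegative, so after clipping each at $c$ their sum over $i$ is still at least $S$. Hence
$$\sum_i\varphi_i^{r,c}\ge t_0+y_r-M\theta(2S+\delta)\ge t_0+\frac{y_r}2-\frac{d_r}{4M}-\delta.$$
If this sum were below $t_0-2\delta$ in every stage, then $d_r>2My_r+\delta$ for every $r$. By (9), this gives $d_r>2d_{r+1}$ and $d_r>\delta$ throughout. Since $d_0\le1$, this is impossible in the last stage. ∎

### Proof of Theorem 1

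Fix a $2\varepsilon$-sufficient set $W_0$ of size at most $2^k$, a weighted collection and $q$ contexts. All measures below have mass at most two. So taking minima over $W_0$ changes each context value by at most $4\varepsilon$, and we use these modified values.

*Step 1: Subsampling.* Draw $n_0=\lceil(k+\ln(q/\varepsilon))/\varepsilon^2\rceil$ indices independently according to $\lambda$, drawing nothing with the leftover probability. Give each draw weight $1/n_0$. By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon$ no context value falls by more than $\varepsilon$.

Condition on this event and multiply the weights by $1-\varepsilon$. Their expectation is now at most $\lambda$, and each value has fallen by at most $2\varepsilon$.

If $q\ge n_0$, we are done. Otherwise $q$ and $n_0$ are polynomial in $k/\varepsilon$. The number $m\le n_0$ of remaining components then satisfies $\Lambda_0=\ln(m/\varepsilon)=O(\Lambda)$.

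*Step 2: A seminorm for each context.* Let $\lambda$ denote the current weights and fix a context. For $x\in[-1,1]^m$, put
$$D(x)=\kappa+\sum_{i\in I}\lambda_i(1+x_i)\rho_i.$$
For $w\in W_0$, write $F(D(x),w)=V(\lambda)+e_w+\langle v_w,x\rangle$. Here $e_w\ge0$ and $\|v_w\|_1\le1$. Define
$$\|x\|=\max_{w\in W_0}\frac{|\langle v_w,x\rangle|}{e_w+30\varepsilon},\qquad H(x)=\max_{w\in W_0}\big(|\langle v_w,x\rangle|-e_w\big).$$
Thus $H(x)$ is the larger of the two decreases in value caused by $x$ and $-x$. We have
$$\|x\|\le1\ \Rightarrow\ H(x)\le30\varepsilon\|x\|,\qquad\|x\|\ge1\ \Rightarrow\ H(x)\ge30\varepsilon.\tag{10}$$

Let $E_0=\{x:\sum_{i\in I}\lambda_ix_i=0\}$, on which the mass of $D(x)$ is constant. If that mass is zero, the seminorm vanishes and we take the subspace below to be $E_0$.

Otherwise put $\beta=\lfloor N/2\rfloor/N\in[\frac13,\frac12]$. Given $X_1,X_2\in E_0\cap[-\frac13,\frac13]^m$, one party simulates $\beta N$ clients holding $D(X_1/\beta)$. The other simulates the remaining clients holding $D(X_2/(1-\beta))$. These measures are nonnegative, have equal mass, and average to $D(X_1+X_2)$.

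The parties normalize, run the training protocol, and report their losses at its output to precision $\varepsilon$. With probability at least $2/3$, this estimates $\min_{W_0}F(D(X_1+X_2),\cdot)$ within $6\varepsilon$. Repeating for both signs and taking medians, they estimate $H(X_1+X_2)$ within $6\varepsilon$ with probability $0.99$, using $O(R\Lambda)$ bits.

By (10), Lemma 2 applies. It gives a subspace of codimension $O(Rk\Lambda^4)$ on which this seminorm has Gaussian width $O(\Lambda^{3/2})$.

*Step 3: Reweighting.* Put $p=1/\Lambda_0\le1/2$ and $\Phi=\sum_i\lambda_i^p$. Let $E$ be the intersection of the $q$ subspaces with the hyperplanes
$$\sum_i\lambda_ix_i=0,\qquad\sum_i\lambda_i^px_i=0.$$
Its codimension is at most a number $s_0=O(qRk\Lambda^4)$ that does not depend on the current weights.

Let $g=g_E$. By Gaussian concentration, with probability at least $0.95$ all $q$ seminorms of $g$, and also $2\|g\|_\infty$, are at most $C\Lambda^2$.

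The quadratic form $U=\sum_i\lambda_i^pg_i^2$ has $\mathbb EU\ge\Phi-s_0$ and $\mathbb EU^2\le3(\mathbb EU)^2$. By the Paley–Zygmund inequality, $U\ge(\Phi-s_0)/2$ with probability at least $1/12$.

Fix a vector $g$ satisfying both events, and put $\xi=g/(C\Lambda^2)$. Replace every $\lambda_i$ by $\lambda_i(1\pm\xi_i)$, using one common fair sign. This preserves the expected weights and the total weight. By (10), it lowers each context value by at most $30\varepsilon$.

For $|z|\le1/2$ we have $(1+z)^p\le1+pz-pz^2/9$. So for either sign, the new potential $\Phi'$ satisfies
$$\Phi'-s_0\le\Big(1-\frac1{C\Lambda^5}\Big)(\Phi-s_0).$$
Initially $\Phi\le m$. Repeating Steps 2 and 3 therefore gives $\Phi\le2s_0$ within $O(\Lambda^6)$ repetitions, for every sequence of signs.

Finally, delete all weights below $\varepsilon/m$, losing at most $\varepsilon$ in each value. Every remaining weight contributes at least $1/e$ to $\Phi$, so at most $2es_0$ remain. The total loss in each context is $O(\varepsilon\Lambda^6)$. Lemma 1 gives the bound in terms of $R$ and $b$. ∎

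### Proof of Corollary 1

Let $\delta=C\varepsilon\Lambda^6$. Client $j$ distills the weights $\lambda=D_j/(c-1)$ in one context. The measure $\kappa$ is obtained from $D_j$ by replacing each label with a uniformly chosen different label.

The loss $F(\kappa+\lambda,w)$ is constant in $w$. So $S_j=(c-1)\lambda'$ satisfies $F(S_j,w)\ge F(D_j,w)-(c-1)\delta$ for all $w$, and $\mathbb ES_j\le D_j$. If the server minimizes $F(\bar S,\cdot)$ within $\delta$, its output $\hat w$ obeys
$$\mathbb EF(\bar D,\hat w)\le\mathbb EF^*(\bar S)+c\delta\le F^*(\bar D)+c\delta.\qquad∎$$

### Proof of Theorem 2

Suppose the run at $t$ stalls. We claim that the optimal value of (2) is at most $t+9\delta$.

If not, the minimax theorem gives $D'_j\in\operatorname{conv}\mathcal A_j$ with $\min_{W_0}F(\bar D',\cdot)>t+9\delta$. Hence $F^*(\bar D')>t+8\delta$. Write $\bar D'=\sum_i\lambda_i\rho_i$, where $\rho_i\in\mathcal A_{j(i)}$ and the weights belonging to each client sum to $1/N$.

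Distill this collection in the single context with all indices included and $\kappa=0$. By Carathéodory's theorem, a convex combination of at most $N+1$ outcomes gives each client its expected total weight, which is at most $1/N$. This combination has at most $M=(N+1)s$ components. By concavity, its optimal loss is at least $t+7\delta$.

Delete the weights below $\delta/M$, and call the remaining weights $\lambda_i$ again. The optimal loss is still at least $t+6\delta$.

Apply Lemma 3 to $\mu_i=\lambda_i\rho_i$, and divide each $\varphi_i$ by $\lambda_i$. The result is a cut valid for $\rho_i$, with weights and scalars of size $O(M^2/\delta)$. A cut is 1-Lipschitz in each of these numbers. So rounding them and then increasing $c_2$ by $\delta/2$ gives a valid $B$-cut $\tilde\varphi_i\ge\varphi_i/\lambda_i-\delta$.

For every remaining candidate $(w,u)$, some tuple now satisfies
$$\sum_i\lambda_i\tilde\varphi_i(w)\ge t+\delta>\frac1N\sum_ju_j\ge\sum_i\lambda_iu_{j(i)}.$$
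So one of its cuts $\tilde\varphi_i$, if sent by client $j(i)$, would refute the candidate. There are only $O(M\log^2(M/\delta))\le B$ cuts in all. One of them therefore refutes at least a $1/B$ fraction of the list. This contradicts $\rho_i\in\mathcal A_{j(i)}$ and proves the claim.

The true datasets belong to the sets $\mathcal A_j$, so $\mathbb E_PF(\bar D,w)\le t+9\delta$. The run at $t-\delta$ emptied its list. By (3) and the sufficiency of $W_0$, we have $F^*(\bar D)>t-3\delta$. ∎

### Proof of Theorem 3

Take $\delta=C\varepsilon\Lambda^6\ge2\varepsilon$ from Theorem 1. If $\delta>1/2$, every output meets the stated accuracy. Otherwise $k(\delta)\le k(2\varepsilon)$ and $s(\delta)$ are polynomial in $R$, $b$ and $\log(1/\varepsilon)$, by Lemma 1 and Theorem 1. Apply Theorem 2 and the bit count in Section IV-D. ∎

### Proof of Theorem 4

*The model.* Let $m=h^2$ and $n=C_0h$ for a large integer constant $C_0$. Take independent random sign matrices $G_1,\dots,G_n$ of size $h\times m$. For $\sigma\in\mathbb R^m$, put $y_i=|G_i\sigma|/\sqrt h$.

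We use the matrix deviation inequality [17]. For a random sign matrix $G$ with $d$ rows and a bounded symmetric set $\mathcal T$, with probability at least $1-e^{-u^2}$,
$$\sup_{\sigma\in\mathcal T}\big||G\sigma|-\sqrt d\,|\sigma|\big|\le C\Big(\mathbb E\sup_{\sigma\in\mathcal T}\langle g,\sigma\rangle+u\sup_{\sigma\in\mathcal T}|\sigma|\Big).$$
Apply it first to all blocks together and the Euclidean ball. Then apply it to every nonempty set $S$ of blocks, with $u^2=C|S|\ln h$ and $\mathcal T=\{\|\sigma\|_1\le1,\ |\sigma|\le\rho\}$ for dyadic $\rho\in[1/h,1]$. A union bound gives matrices such that, for all $S$ and all $\|\sigma\|_1\le1$,
$$\max_iy_i\ge\frac{|\sigma|}2,\qquad\bigg|\Big(\frac1{|S|}\sum_{i\in S}y_i^2\Big)^{1/2}-|\sigma|\bigg|\le C\sqrt{\frac{\ln h}h}\,\big(|\sigma|+|S|^{-1/2}\big).\tag{11}$$

Let $Z=[m]\times\{\pm1\}$ and $\beta_i=i^{-1/\ln n}\in[1/e,1]$. A model is a pair $(i,v)$ with $v\in\mathbb R^h$ a unit vector. Its loss at $(x,y)$ is
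$$\tfrac12\big(1-y\beta_i\langle v,G_ie_x\rangle/\sqrt h\big)\in[0,1].$$
For a dataset $D$, put $\sigma_x=D(x,1)-D(x,-1)$. The optimal loss is $(1-U(\sigma))/2$, where $U(\sigma)=\max_i\beta_iy_i\ge|\sigma|/(2e)$.

*Distillation needs many examples.* Let $\lambda$ be uniform on the positive examples and $\kappa$ uniform on the negative ones. Then $V(\lambda)=1$. If $\lambda'$ has mass at most one and at most $m/2$ nonzero entries, then $|\lambda'-\lambda|\ge1/(\sqrt2h)$. Hence
$$V(\lambda')\le1-\tfrac12U(\lambda'-\lambda)<1-\frac1{16h}.$$

*Few blocks are nearly optimal.* Fix $\sigma\ne0$ with $\|\sigma\|_1\le1$, and write $U=U(\sigma)$. Put
$$\gamma=\frac1{10\ln n},\qquad n_1=\Big\lceil\frac{C\ln h}{h\gamma^2U^2}\Big\rceil.$$
By (11), for large $h$ the root mean square of $y_i$ over any $n_1$ blocks is within $\gamma U$ of $|\sigma|$.

Suppose that $5n_1$ blocks satisfy $\beta_iy_i\ge(1-\gamma)U$. The last $n_1$ of them have index at least $4n_1$, so they satisfy
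$$y_i\ge(1-\gamma)4^{1/\ln n}U/\beta_{n_1}\ge(1+10\gamma)U/\beta_{n_1}.$$
But blocks $1,\dots,n_1$ have $y_i\le U/\beta_{n_1}$. The two root mean squares differ by at least $10\gamma U$, a contradiction.

*The protocol.* Put $\varepsilon=1/(h\ln^ah)$, and let $\sigma$ correspond to $\bar D$. The linear sketch of [18] estimates a Euclidean norm within a factor $1\pm\alpha$, with failure probability $h^{-10}$, from $O(\alpha^{-2}\log h)$ measurements. The clients send their shares of each measurement with $O(\log h)$ bits, which makes rounding errors negligible compared with $\gamma\varepsilon$.

They first estimate every $y_i$ with $\alpha=\gamma/10$, using $\tilde O(h)$ bits. If the resulting estimate of $U$ is at most $\varepsilon/2$, every model is $\varepsilon$-optimal.

Otherwise they keep the blocks whose estimated $\beta_iy_i$ is at least $1-\gamma/2$ times the largest estimate. These include the best block, and there are fewer than $5n_1$ of them. For each, the clients estimate $y_i$ within $\varepsilon/10$, either by sketching or by sending their shares of $G_i\sigma$. This costs
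$$n_1\cdot\tilde O\big(\min\{h,\ U^2/\varepsilon^2\}\big)=\tilde O\big(h+1/(h\varepsilon^2)\big)=\tilde O(h)$$
bits. Finally, they send their shares of $G_i\sigma$ for the winning block and output its direction. The result is $\varepsilon$-optimal with probability at least $2/3$. ∎

## References

[1] Y. Zhou, Y. Tian, M. Shi, Y. Li, Y. Sun, Q. Ye and J. Lv, "E-3SFC: Communication-efficient federated learning with double-way features synthesizing," arXiv:2502.03092, 2025.

[2] T. Wang, J.-Y. Zhu, A. Torralba and A. Efros, "Dataset distillation," arXiv:1811.10959, 2018.

[3] J. Goetz and A. Tewari, "Federated learning via synthetic data," arXiv preprint, 2020.

[4] S. Hu *et al.*, "FedSynth: Gradient compression via synthetic data in federated learning," arXiv preprint, 2022.

[5] J. Matoušek, E. Welzl and L. Wernisch, "Discrepancy and approximations for bounded VC-dimension," *Combinatorica*, 1993.

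[6] Z. Huang and K. Yi, "The communication complexity of distributed ε-approximations," *FOCS*, 2014.

[7] A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi and L. Mackey, "Low-rank thinning," *ICML*, 2025.

[8] V. Reis and T. Rothvoss, "Linear size sparsifier and the geometry of the operator norm ball," *SODA*, 2020.

[9] D. Kane, R. Livni, S. Moran and A. Yehudayoff, "On communication complexity of classification problems," *COLT*, 2019.

[10] A. Aho, J. Ullman and M. Yannakakis, "On notions of information transfer in VLSI circuits," *STOC*, 1983.

[11] A. Andoni, R. Krauthgamer and I. Razenshteyn, "Sketching and embedding are equivalent for norms," *STOC*, 2015.

[12] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 2004.

[13] L. P. Barnes, Y. Han and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *JMLR*, 2020.

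[14] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[15] A. Naor, Y. Peres, O. Schramm and S. Sheffield, "Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces," *Duke Math. J.*, 2006.

[16] I. Newman, "Private vs. common random bits in communication complexity," *Inform. Process. Lett.*, 1991.

[17] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," *Geometric Aspects of Functional Analysis*, 2017.

[18] N. Alon, Y. Matias and M. Szegedy, "The space complexity of approximating the frequency moments," *J. Comput. Syst. Sci.*, 1999.
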